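\documentclass[aps,prx,reprint,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Global stability and mean field accuracy in stochastic integrate-and-fire networks with rectified concave intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean field theories predict the activity of spiking networks from their connectivity.
At strong coupling, it is generally unknown whether a network reaches the predicted state and whether the prediction survives spiking fluctuations.
Here, we address both questions for pulse-coupled leaky integrate-and-fire neurons with stochastic spike emission.
We assume that the spike intensity vanishes below the reset voltage and is nondecreasing and concave above it, with slope at most one.
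We prove that such a neuron is a passive system, whose stored energy is an optimal transport cost to its stationary state.
We then consider any finite network whose connectivity, after a diagonal rescaling, has a symmetric part with all eigenvalues below $1/2$.
The joint distribution of its intensities relaxes exponentially toward that of independent neurons with self-consistent rates, and the residual error is bounded for all time by the squared synaptic weights.
The bound contains neither the norm nor the row sums of the connectivity.
For infinite populations, the eigenvalue threshold rises to $1$, which is optimal, and every solution converges exponentially to equilibrium.
For a rectified linear intensity and nearly equal drives to the two cell types, we also prove global convergence and a paradoxical response in inhibition-stabilized networks with arbitrarily strong recurrent excitation.
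Finally, we show that a spike threshold far above the reset can destabilize networks that meet the eigenvalue condition.
\end{abstract}

\maketitle

\section{Introduction}
A central task of theoretical neuroscience is to predict the activity of a circuit from its synaptic connectivity. The simplest predictions come from activity equations,
\begin{equation}\label{eq:rate}
\partial_t \bm v=-\bm v+\bm E+\bm J f(\bm v),
\end{equation}
in which a nondecreasing function $f$ acts on each component of $\bm v$. These equations have a global stability theory. Suppose that $f$ has slope at most one and that, for some positive diagonal matrix $\bm D$,
\begin{equation}\label{eq:lds}
\bm x^T\bm D\bm J\bm x<\bm x^T\bm D\bm x\qquad\text{for all }\bm x\neq0 .
\end{equation}
Then Eq.~\ref{eq:rate} has a globally attracting equilibrium~\cite{forti}. This diagonal stability condition allows arbitrarily strong excitatory-inhibitory loops.

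Integrate-and-fire neurons differ from Eq.~\ref{eq:rate} in that each spike resets the voltage. Ocker developed a field theory for such networks with stochastic spike emission~\cite{ocker}. In its mean field approximation the reset acts as a rate-dependent leak, which stabilizes activity. The theory makes predictions for each neuron in a given wiring diagram, and it finds wide regions of inhibitory stabilization in excitatory-inhibitory networks. It treats fluctuations by a loop expansion that has no small parameter, so it does not bound the error of these predictions. Nor does it show that the spiking network converges to the predicted state.

Rigorous results are more limited. The large-network limit is established on finite time intervals, for homogeneous populations~\cite{demasi,fournier,robert} and for heterogeneous connectivity with bounded absolute row and column sums~\cite{jabinzhou,jsz}. Convergence to equilibrium is known at weak coupling~\cite{ctv}, near a linearly stable state~\cite{cormier}, and for single excitatory populations without leak~\cite{fournier} or with certain saturating intensities~\cite{lm}. Oscillations can also occur~\cite{hopf}. For the related model with white noise and a hard threshold, global convergence of a single inhibitory population at any coupling strength was proved very recently~\cite{bhattacharya,relaxed}. Ref.~\cite{relaxed} lists the excitatory-inhibitory case as a direction for further work.

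Here, we extend the diagonal stability theory of Eq.~\ref{eq:rate} to spiking networks with resets, including finite networks with a given connectivity. We assume pulse coupling and an intensity that is rectified at the reset voltage and concave above it. This class contains the rectified linear intensity $\lfloor v\rfloor_+$ and its saturating versions. It does not contain the intensity $\lfloor v-1\rfloor_+$ used in the examples of Ref.~\cite{ocker}, whose threshold lies above the reset.

We begin with one neuron and prove that it is passive in the sense of control theory~\cite{willems} (Theorem~\ref{thm:passive}). Our main result concerns finite networks that satisfy Eq.~\ref{eq:lds} with the right side halved. It bounds the error of the neuron-by-neuron mean field theory uniformly in time, with no assumption of population structure or random connectivity (Theorem~\ref{thm:finite}). For infinite populations, Eq.~\ref{eq:lds} itself implies global exponential stability, and the reset enlarges the stable region (Theorem~\ref{thm:pop}). We then treat a family of inhibition-stabilized networks, which violate Eq.~\ref{eq:lds} (Theorem~\ref{thm:isn}).

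\section{Model and renewal state}
We measure time in units of the membrane time constant and voltage from the reset. The $N$ neurons obey
\begin{equation}\label{eq:lif}
\partial_t v_i=-v_i+E_i+\sum_{j}J_{ij}\dot n_j-\dot n_i\,v_i(t^-),\qquad J_{ii}=0,
\end{equation}
where the spike train $\dot n_i$ has conditional intensity $f_i(v_i(t^-))$. The initial voltages are bounded random variables with any joint distribution. Angle brackets denote expectations, and $\|\bm x\|_D^2=\bm x^T\bm D\bm x=\sum_i d_ix_i^2$. Except in Sec.~\ref{sec:threshold}, every intensity satisfies the following assumption.

\medskip
\noindent\textbf{Assumption.} \emph{The function $f$ is nondecreasing, 1-Lipschitz and not identically zero. It vanishes on $(-\infty,0]$ and is concave on $[0,\infty)$.}
\medskip

The value of the Lipschitz constant only fixes each neuron's unit of voltage. We will often use that $f(v)/v$ is nonincreasing for $v>0$.

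An isolated neuron with constant input $C>0$ is a renewal process. At age $a$ since its last spike, its voltage is $u(a)=C(1-e^{-a})$. Its cumulative hazard, survival function and firing rate are
\begin{equation}\label{eq:renewal}
\Lambda(a)=\int_0^a f(u(s))\,ds,\qquad S(a)=e^{-\Lambda(a)},\qquad \Phi(C)=\Big(\int_0^\infty S(a)\,da\Big)^{-1}.
\end{equation}
The stationary age has density $\Phi S$. We write $\rho_C$ for the resulting distribution of the voltage $u$, and $\pi_C$ for that of the intensity $y=f(u)$. For $C\le0$ the neuron rests silently at $u=C$, and $\Phi(C)=0$. Ref.~\cite{ocker} uses this renewal description for homogeneous populations. Applied to each neuron of a network, it predicts the rates
\begin{equation}\label{eq:self}
r_i=\Phi_i(C_i),\qquad \bm C=\bm E+\bm J\bm r .
\end{equation}

Let $W_1$ denote the 1-Wasserstein distance. Appendix~\ref{app:basic} proves these elementary facts.

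\begin{lemma}\label{lem:basic}
(a) Let two neurons with the same intensity function receive continuous deterministic inputs $C(t)$ and $C'(t)$. Their voltage distributions satisfy
\begin{equation}\label{eq:w1}
W_1(\nu_t,\nu_t')\le e^{-t}W_1(\nu_0,\nu_0')+\int_0^te^{-(t-s)}|C(s)-C'(s)|\,ds .
\end{equation}
(b) The function $\Phi$ is nondecreasing and 1-Lipschitz. The distribution $\pi_C$ has mean $\Phi(C)$ and variance at most $\Phi(C)^2$.

\noindent(c) If Eq.~\ref{eq:lds} holds, Eq.~\ref{eq:self} has exactly one solution.
\end{lemma}

\section{Spike reset and passivity of a single neuron}
The classical Lyapunov function for Eq.~\ref{eq:rate} is a weighted sum of terms
\begin{equation}
\psi(v,y)=\int_u^v\big(f(x)-f(u)\big)dx=F(v)+F^*(y)-vy,\qquad y=f(u),
\end{equation}
with $u$ the equilibrium voltage~\cite{forti}. Here $F(v)=\int_0^vf$, and $F^*$ is its Legendre transform. Write $\Delta=f(v)-y$. Since $0\le f'\le1$,
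\begin{equation}\label{eq:psi}
\tfrac12\Delta^2\le\psi(v,y),\qquad \max\{\psi(v,y),\Delta^2\}\le\Delta\,(v-u).
\end{equation}

An active spiking neuron has a stationary distribution in place of an equilibrium voltage. We therefore match its current voltage distribution $\nu$ to the stationary one at least cost:
\begin{equation}
\Hh_C(\nu)=\min\big\{\langle\psi(v,y)\rangle:\ v\sim\nu,\ y\sim\pi_C\big\}.
\end{equation}
The minimum is over all joint distributions with these marginals. Define
\begin{equation}
\mu(C)=\frac12\Big(1+\frac{C}{\Phi(C)}\Big)\quad(C>0),\qquad \mu(C)=1\quad(C\le0).
\end{equation}
By Lemma~\ref{lem:basic}b, $\mu\ge1$. Throughout, differential inequalities are meant in integrated form on every time interval.

\begin{theorem}[Passivity]\label{thm:passive}
Let a neuron receive the input $C+w(t)$, with $w$ continuous and deterministic. Put $\Hh(t)=\Hh_C(\nu_t)$ and $b(t)=\langle f(v(t))\rangle-\Phi(C)$. For every $\delta\in[0,1]$,
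\begin{equation}\label{eq:passive}
\partial_t\Hh\le w\,b-\Big(\mu(C)-\frac\delta2\Big)b^2-\frac\delta2\Hh .
\end{equation}
\end{theorem}

The stored energy $\Hh$ can thus grow only through the product of the input deviation and the rate deviation. Neither deviation has to be small.

The excess $\mu-1$ is a rigorous form of the rate-dependent leak. For $f=\lfloor v\rfloor_+$ and $C>0$, stationarity of the mean voltage gives $C=\Phi+\langle y^2\rangle$. Lemma~\ref{lem:basic}b then yields
\begin{equation}\label{eq:sandwich}
1+\Phi\le C/\Phi\le1+2\Phi ,
\end{equation}
so $\mu\ge1+\Phi/2$. The mean field equation of Ref.~\cite{ocker}, $\partial_tv=-v+C-vf(v)$, has the total leak $1+r$ at rate $r$. At least half of this additional leak survives all fluctuations.

Theorem~\ref{thm:passive} follows from a static inequality, which we state in the form needed for networks. Its left side is the expected rate of change of a transport potential $\varphi$ under drift and reset.

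\begin{lemma}[Reset inequality]\label{lem:reset}
Let $y\sim\pi_C$, and let $v$ have a finite third moment. Suppose that $y$ is almost surely a subgradient at $v$ of a Lipschitz convex function $\chi$. Put $\varphi=F-\chi$ and $\Delta=f(v)-y$. For every $\delta\in[0,1]$,
\begin{equation}\label{eq:reset}
\big\langle\Delta\,(C-v)+f(v)[\varphi(0)-\varphi(v)]\big\rangle
\le-\frac{1-\delta}{2}\langle\Delta^2\rangle-\frac\delta2\langle\psi(v,y)\rangle-\Big(\mu(C)-\frac12\Big)\langle\Delta\rangle^2 .
\end{equation}
\end{lemma}

We prove the lemma in Appendix~\ref{app:reset} and deduce the theorem in Appendix~\ref{app:network}. The proof ranks neurons by voltage, as in work on pulse-coupled oscillators~\cite{mauroy,carrillo}. A spike sends one neuron down to the reset and raises the rank of those that it passes. The effect of this reordering is bounded by a total derivative in the rank, plus a remainder that uses half of the membrane leak.

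\section{Finite networks with a given connectivity}
In a finite network, the input to a neuron is random and is correlated with its own voltage. We avoid closing a hierarchy of correlations by transporting the entire joint distribution. Given a solution of Eq.~\ref{eq:self}, define
\begin{equation}\label{eq:HN}
\Hh(t)=\min\Big\langle\sum_id_i\,\psi_i(v_i(t),y_i)\Big\rangle,\qquad \sigma_j^2=\frac1{d_j}\sum_id_iJ_{ij}^2 .
\end{equation}
The minimum is over all couplings of $\bm v(t)$ with a vector of \emph{independent} stationary intensities $y_i\sim\pi_{C_i}$.

\begin{theorem}[Accuracy of the mean field theory]\label{thm:finite}
Suppose that, for some positive diagonal $\bm D$ and some $\delta\in(0,1]$,
\begin{equation}\label{eq:half}
\bm x^T\bm D\bm J\bm x\le\frac{1-\delta}{2}\|\bm x\|_D^2\qquad\text{for all }\bm x\in\mathbb R^N .
\end{equation}
Then Eq.~\ref{eq:self} has a unique solution $\bm r$. For every initial condition and all $t\ge0$,
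\begin{equation}\label{eq:main}
\Hh(t)\le e^{-\delta t/2}\,\Hh(0)+\frac1\delta\sum_jd_j\sigma_j^2\Big(r_j+r_j^2+\frac{\sigma_j^2}{4}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:network}. Its main step is to condition on the \emph{reference} intensities of all neurons but one. The remaining reference intensity is still stationary, and it is still monotonically coupled to the true voltage. Lemma~\ref{lem:reset} therefore applies to each neuron, however correlated the network is.

To interpret Eq.~\ref{eq:main}, take $d_i=1$. By Eq.~\ref{eq:psi}, the optimal coupling satisfies
\begin{equation}
\frac1N\sum_i\big(\langle f_i(v_i)\rangle-r_i\big)^2\le\frac1N\sum_i\big\langle(f_i(v_i)-y_i)^2\big\rangle\le\frac{2\Hh}{N},
\qquad
\Big\langle\Big(\frac1N\sum_i(f_i(v_i)-r_i)\Big)^2\Big\rangle\le\frac{4\Hh}{N}+\frac{2}{N^2}\sum_ir_i^2 .
\end{equation}
Suppose that the predicted rates are of order one and $\sigma_j\le\sigma\ll1$. After a transient, Eq.~\ref{eq:self} then predicts the individual rates with mean squared error $\mathcal O(\sigma^2/\delta)$. The intensities are independent up to the same error, and the population-averaged intensity has mean squared fluctuations $\mathcal O(\sigma^2/\delta+1/N)$. The network is therefore asynchronous at all later times.

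Eq.~\ref{eq:half} constrains only the symmetric part of $\bm D\bm J$, and only from above. It holds with $\delta=1$ for every reciprocal excitatory-inhibitory circuit
$\bm J=\left(\begin{smallmatrix}0&-c\bm A^T\\ \bm A&0\end{smallmatrix}\right)$, $c>0$.
It also holds for lateral interactions $J_{ij}=-\bm a_i^T\bm a_j$, $i\ne j$, of any rank, provided that $\max_i|\bm a_i|^2<1/2$.

Random networks give another example. Take $N/2$ neurons of each type $\ee,\ii$, with one drive and one intensity function per type. Connect ordered pairs independently with probability $p$ and weight $J_{\alpha\beta}/K$, where $K=pN/2\ge\ln N$. Let $0\le J_{\ee\ee}\le1/4$, and let $J_{\ii\ee}$, $-J_{\ee\ii}$ and $-J_{\ii\ii}$ be fixed positive multiples of a coupling strength $\lambda\ge1$. With $d_\ee/d_\ii=-J_{\ii\ee}/J_{\ee\ii}$, the block-constant matrix $\bar{\bm J}$ with entries $2J_{\alpha\beta}/N$ satisfies $\bm x^T\bm D\bar{\bm J}\bm x\le\|\bm x\|_D^2/4$.

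For $K\ge\ln N$, a centered adjacency matrix with independent edges has norm $\mathcal O(\sqrt K)$ with probability tending to one (Ref.~\cite{lei}, Theorem 5.2, applied to the associated bipartite graph). Thus $\|\bm J-\bar{\bm J}\|$ and $\max_j\sigma_j$ are $\mathcal O(\lambda/\sqrt K)$. Theorem~\ref{thm:finite} applies to a typical realization, with $\delta=1/4$, for all $\lambda$ up to a small multiple of $\sqrt K$. When the predicted rates are bounded in mean square, the residual error per neuron is $\mathcal O(\lambda^2/K)$. It vanishes whenever $\lambda\ll\sqrt K$, even if the total input weight to each neuron diverges.

\section{Multiple cell types}
We next consider $M$ infinite populations~\cite{ocker}. A neuron of type $\alpha$ receives the deterministic input
\begin{equation}\label{eq:pop}
C_\alpha(t)=E_\alpha+\sum_{\beta=1}^MJ_{\alpha\beta}\,r_\beta(t),\qquad r_\beta(t)=\langle f_\beta(v_\beta(t))\rangle ,
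\end{equation}
where $J_{\alpha\alpha}$ may now be nonzero. By Eq.~\ref{eq:w1}, Picard iteration for the inputs gives a unique global solution. The equilibria solve Eq.~\ref{eq:self}.

\begin{theorem}[Global stability]\label{thm:pop}
Let $\bm r$ be an equilibrium with inputs $C_\alpha$, and put $\mu_\alpha=\mu(C_\alpha)$, evaluated with $f_\alpha$. Suppose that, for some positive diagonal $\bm D$ and some $\delta\in(0,1]$,
\begin{equation}\label{eq:popcond}
\bm x^T\bm D\bm J\bm x\le\sum_\alpha d_\alpha\Big(\mu_\alpha-\frac\delta2\Big)x_\alpha^2\qquad\text{for all }\bm x\in\mathbb R^M .
\end{equation}
Then, with $\Hh(t)=\sum_\alpha d_\alpha\Hh_{C_\alpha}(\nu^\alpha_t)$, every solution satisfies
\begin{equation}
\tfrac12\|\bm r(t)-\bm r\|_D^2\le\Hh(t)\le e^{-\delta t/2}\,\Hh(0),
\end{equation}
and each voltage distribution $\nu_t^\alpha$ converges exponentially to $\rho_{C_\alpha}$ in $W_1$. In particular, under Eq.~\ref{eq:lds} there is a globally exponentially attracting equilibrium for every $\bm E$.
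\end{theorem}

\begin{proof}
The input deviations are $\bm w=\bm J\bm b$, where $\bm b=\bm r(t)-\bm r$. Summing Eq.~\ref{eq:passive} with weights $d_\alpha$ and using Eq.~\ref{eq:popcond} gives $\partial_t\Hh\le-\delta\Hh/2$. Eq.~\ref{eq:psi} bounds $\bm b$, and Eq.~\ref{eq:w1} then gives convergence of the distributions. Under Eq.~\ref{eq:lds}, an equilibrium exists by Lemma~\ref{lem:basic}c. Eq.~\ref{eq:popcond} then holds for small $\delta$, because $\mu_\alpha\ge1$.
\end{proof}

The right side of Eq.~\ref{eq:lds} cannot be multiplied by any constant above one. For one population with $f=\lfloor v\rfloor_+$, $E=0$ and $J>1$, Eq.~\ref{eq:sandwich} shows that $C=J\Phi(C)$ has a positive solution in addition to the silent state.

For an excitatory-inhibitory pair with $J_{\ee\ii}<0<J_{\ii\ee}$ and $J_{\ii\ii}\le0$, choose $d_\ee=J_{\ii\ee}$ and $d_\ii=-J_{\ee\ii}$. The cross terms cancel, and the stability condition becomes
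\begin{equation}
J_{\ee\ee}<\mu_\ee .
\end{equation}
If $J_{\ee\ee}<1$, no choice of the drives or of the other three weights can produce oscillations or multistability. For $f=\lfloor v\rfloor_+$, an equilibrium is globally attracting as soon as $J_{\ee\ee}<1+r_\ee/2$.

\section{Inhibitory stabilization}
In an inhibition-stabilized network, the excitatory population would be unstable if inhibition were held fixed. The standard signature is a paradoxical response, in which extra drive to the inhibitory cells lowers their rate~\cite{tsodyks}. We consider the connectivity and drives studied in Ref.~\cite{ocker},
\begin{equation}\label{eq:ei}
\bm J=\begin{pmatrix}J&-gJ\\ J&-gJ\end{pmatrix},\qquad \bm E=(E,hE),\qquad J,g,E>0 .
\end{equation}
For $J>1$, this matrix violates Eq.~\ref{eq:lds}. The two populations, however, receive the same recurrent input. As in linear rate models~\cite{murphy}, their difference relaxes on its own, and only the net coupling $J(1-g)$ closes the feedback loop.

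\begin{theorem}[Global inhibitory stabilization]\label{thm:isn}
Consider Eqs.~\ref{eq:pop} and~\ref{eq:ei} with $f=\lfloor v\rfloor_+$ and $J(1-g)<1$. Let $C_*>0$ be the unique solution of $C_*=E+J(1-g)\Phi(C_*)$, and put $\Phi'=\Phi'(C_*)$.

(a) There is a neighborhood of $h=1$, depending only on $J,g,E$, in which every solution converges to a single equilibrium $\bm r(h)$. At $h=1$ the convergence is exponential.

(b) The inhibitory rate responds as
\begin{equation}\label{eq:paradox}
\frac{dr_\ii}{dh}\Big|_{h=1}=E\,\Phi'\,\frac{1-J\Phi'}{1-J(1-g)\Phi'},
\end{equation}
which is negative exactly when $J\Phi'>1$. In that case, the excitatory population at $h=1$ is linearly unstable when inhibition is held fixed.

(c) The inequality $J\Phi'>1$ holds whenever $J>2+4\Phi(C_*)$. In particular, it holds for all $g\ge1$ and $J>2+4\sqrt E$.
\end{theorem}

The proof is in Appendix~\ref{app:isn}. For this intensity, inhibitory stabilization thus occupies an unbounded region of parameter space in the exact population dynamics. In that region, a weak stimulus produces the paradoxical response from every initial condition.

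\section{Thresholds above the reset}\label{sec:threshold}
The stability theory of Eq.~\ref{eq:rate} requires only a monotone Lipschitz nonlinearity. For spiking neurons, this is not enough.

\begin{proposition}\label{prop:steep}
Let $f=\lfloor v-\theta\rfloor_+$. For every sufficiently large $\theta$, there is a two-population network with $J_{\ee\ee}=J_{\ii\ii}=0$ and $J_{\ii\ee}=-J_{\ee\ii}>0$ that has a linearly unstable equilibrium.
\end{proposition}

Here $\bm J$ is antisymmetric, so Eq.~\ref{eq:rate} is globally stable. A distant threshold makes the spiking nearly periodic, and the resulting resonance destabilizes the excitatory-inhibitory loop (Appendix~\ref{app:steep}).

\section{Discussion}
For rectified concave intensities, we turned the classical Lyapunov function of the activity equations into a transport cost between distributions. A single inequality for the spike reset then controls both the nonlinear relaxation of a network and its fluctuations. The resulting error bound applies to a particular connectivity matrix, and its hypothesis is a linear matrix inequality for $\bm D$.

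The method combines several existing ideas. Passivity and diagonal stability are standard tools for interconnected systems~\cite{willems,moylan}. Bolley, Gentil and Guillin studied the dissipation of a transport distance to equilibrium, and its behavior under products, for diffusions~\cite{bgg}. Sums of squared weights control mean field approximations of Gibbs measures~\cite{basak,lacker}, and they control the concentration of inputs in networks of Poisson neurons~\cite{schmutz}. The new ingredients here are the reset inequality and its conditional use in an irreversible network with signed pulses.

Several questions remain open. Proposition~\ref{prop:steep} does not decide whether passivity holds for moderate thresholds, such as the value $\theta=1$ of Ref.~\cite{ocker}. We do not know whether the constant $1/2$ in Theorem~\ref{thm:finite} can be raised to the population value $1$. Our treatment of inhibitory stabilization is restricted to infinite populations with nearly equal drives. Finally, synaptic filters and delays add phase lags that our argument does not cover.

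\appendix

\section{Properties of the renewal state}\label{app:basic}
We prove Lemma~\ref{lem:basic}.

(a) We use the standard coupling in which the two neurons spike together as often as possible~\cite{fournier,lm}. If $v\ge v'$, both spike at rate $f(v')$, and the first spikes alone at rate $f(v)-f(v')$. Spikes change $|v-v'|$ at the mean rate
\begin{equation}
-f(v')(v-v')+[f(v)-f(v')]\,\big(|v'|-(v-v')\big).
\end{equation}
For $v'>0$ this is at most $v'f(v)-vf(v')\le0$. For $v'\le0$ it equals $-vf(v)\le0$. Between spikes, $|v-v'|$ grows at rate at most $-|v-v'|+|C-C'|$. Starting from an optimal coupling and taking expectations gives Eq.~\ref{eq:w1}.

(b) Monotonicity follows from Eq.~\ref{eq:renewal}. Applying Eq.~\ref{eq:w1} to two stationary neurons gives $W_1(\rho_C,\rho_{C'})\le|C-C'|$. For $C>0$, the mean of $\pi_C$ is $\Phi\int\Lambda'S=\Phi$, and for $C\le0$ the intensity is zero. Hence $\Phi$ is 1-Lipschitz.

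For $C>0$ the hazard $\Lambda'=f\circ u$ is concave and vanishes at zero, so
\begin{equation}\label{eq:hazard}
a\Lambda'(a)\le2\Lambda(a).
\end{equation}
Let $s$ be an interspike interval. It has density $\Lambda'S$ and mean $1/\Phi$, and $\Lambda(s)$ is a unit exponential variable. We apply Jensen's inequality to the concave $\Lambda'$ and to the convex $\Lambda$:
\begin{equation}
\langle y^2\rangle=\Phi\langle\Lambda'(s)\rangle\le\Phi\,\Lambda'(\langle s\rangle)\le2\Phi^2\Lambda(\langle s\rangle)\le2\Phi^2\langle\Lambda(s)\rangle=2\Phi^2 .
\end{equation}

(c) By compactness, $\bm x^T\bm D\bm J\bm x\le\gamma\|\bm x\|_D^2$ for some $\gamma<1$. Suppose that $r_i=\beta\,\Phi_i(C_i)$, with $\beta\in[0,1]$ and $\bm C=\bm E+\bm J\bm r$. Then $0\le r_i\le\lfloor C_i\rfloor_+$, so $r_i^2\le r_iC_i$ and $(1-\gamma)\|\bm r\|_D\le\|\bm E\|_D$. This bound is uniform in $\beta$, so Schaefer's fixed point theorem gives a solution for $\beta=1$. For two solutions, part (b) gives $(r_i-r_i')^2\le(r_i-r_i')(C_i-C_i')$. Hence $\|\bm r-\bm r'\|_D^2\le\gamma\|\bm r-\bm r'\|_D^2$, and $\bm r=\bm r'$. \qed

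\section{Reset inequality}\label{app:reset}
We prove Lemma~\ref{lem:reset}. Let $G$ be the left side of Eq.~\ref{eq:reset}.

If $C\le0$, then $y=f(C)=0$, so $v$ minimizes $\chi$ and $\varphi(0)-\varphi(v)\le-F(v)\le0$. Thus $G\le-\langle\Delta\,(v-C)\rangle$. The claim follows from Eq.~\ref{eq:psi} and $\langle\Delta^2\rangle\ge\langle\Delta\rangle^2$. From now on, $C>0$.

\subsection{Quantile coordinates}
Let $U(q)$, $0<q<1$, be the quantile function of $\rho_C$. Put $Y=f(U)$ and $B(q)=\int_q^1Y$. Age $a$ corresponds to the quantile $q=\Phi\int_0^aS$, where $U=u(a)$ and $B=\Phi S(a)$. Therefore
\begin{equation}\label{eq:stat}
BU'=C-U,\qquad U(0)=0,\qquad B(0)=\Phi,
\end{equation}
and $0<U<C$ and $Y>0$ on $(0,1)$.

The pair $(v,y)$ lies on the subdifferential of $\chi$, which is a monotone set. It therefore has the same distribution as $(V(q),Y(q))$, where $V$ is the quantile function of $v$ and $q$ is uniform on $(0,1)$. We now write
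\begin{equation}
\Delta(q)=f(V(q))-Y(q),\qquad b(q)=\int_q^1\Delta ,
\end{equation}
so that $b(0)=\langle\Delta\rangle$ and $B+b=\int_q^1f(V)$.

Since $f(V)$ is nondecreasing, $(B+b)f(V)\le\langle f(v)^2\rangle$ and $Bf(V)\le f(C)\langle f(v)\rangle$. Thus $B\Delta$ and $b\Delta$ are bounded. Together with $\int U'=C$, this justifies the integrations below.

\subsection{Cost of a reset}
Fix $q$ with $V(q)>0$. For $0<x<V(q)$, let $p(x)\le q$ be the probability that $v\le x$. For almost every $p>p(x)$, we have $V(p)>x$ and $Y(p)$ is a subgradient of $\chi$ at $V(p)$. Convexity of $\chi$ and continuity of $Y$ give, for almost every $x$,
\begin{equation}
\chi'(x)\le Y(p(x))=Y(q)-\int_0^q\mathbf 1\{V(p)>x\}\,Y'(p)\,dp .
\end{equation}
Integrating over $x$ yields
\begin{equation}
\chi(V(q))-\chi(0)\le V(q)Y(q)-\int_0^q\lfloor V\rfloor_+\,Y'\,dp .
\end{equation}
Concavity of $f$ on $[0,\infty)$ gives $\Delta\le f'(U)(\lfloor V\rfloor_+-U)$ almost everywhere. Multiplying by $U'$, we find $\lfloor V\rfloor_+Y'\ge UY'+\Delta\,U'$. Also $\int_0^qUY'=U(q)Y(q)-F(U(q))=F^*(Y(q))$. Hence
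\begin{equation}
\varphi(0)-\varphi(V(q))\le-\psi(V(q),Y(q))-\int_0^q\Delta\,U'\,dp\le-\int_0^q\Delta\,U'\,dp .
\end{equation}
We multiply by $f(V(q))$, which vanishes when $V(q)\le0$, and integrate over $q$. By Fubini's theorem, the reset term of $G$ is at most $-\int(B+b)\Delta\,U'$. By Eq.~\ref{eq:stat}, the drift term equals $\int B\Delta\,U'-\int\Delta\,(V-U)$. Adding them,
\begin{equation}\label{eq:G}
G\le-\int_0^1\Delta\,(V-U)\,dq-\int_0^1b\,\Delta\,U'\,dq .
\end{equation}

\subsection{The cross term}
Using $b'=-\Delta$, $B'=-Y$ and Eq.~\ref{eq:stat},
\begin{equation}\label{eq:cross}
-b\,\Delta\,U'=\Big(\frac{Cb^2}{2B}\Big)'-\frac{CYb^2}{2B^2}+\frac{Ub\,\Delta}{B}.
\end{equation}
We claim that $|\Delta|\le(Y/U)\,|V-U|$. For $V>0$, this holds because $f$ is nondecreasing and $f(v)/v$ is nonincreasing. For $V\le0$, we have $|\Delta|=Y$ and $|V-U|\ge U$. Since $U<C$, it follows that
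\begin{equation}
\frac{Ub\,\Delta}{B}\le\frac{UYb^2}{2B^2}+\frac{U\Delta^2}{2Y}\le\frac{CYb^2}{2B^2}+\frac12\Delta\,(V-U).
\end{equation}
Moreover, $b^2/B\to0$ as $q\to1$, because $B\ge(1-q)\Phi$ and $b^2\le(1-q)\int_q^1\Delta^2$. Integrating Eq.~\ref{eq:cross} and substituting in Eq.~\ref{eq:G} gives
\begin{equation}
G\le-\frac12\int_0^1\Delta\,(V-U)\,dq-\frac{C}{2\Phi}\,b(0)^2 .
\end{equation}
By Eq.~\ref{eq:psi}, $\Delta\,(V-U)\ge(1-\delta)\Delta^2+\delta\psi$. Since $C/(2\Phi)=\mu-1/2$, this proves Eq.~\ref{eq:reset}. \qed

\section{Transport of the joint distribution}\label{app:network}
We prove Theorems~\ref{thm:passive} and~\ref{thm:finite}. Existence and uniqueness of $\bm r$ follow from Lemma~\ref{lem:basic}c. The generator of Eq.~\ref{eq:lif} is
\begin{equation}
\Ll\varphi(\bm v)=\sum_i(E_i-v_i)\,\partial_i\varphi(\bm v)+\sum_jf_j(v_j)\big[\varphi(R_j\bm v)-\varphi(\bm v)\big],
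\end{equation}
where $(R_j\bm v)_j=0$ and $(R_j\bm v)_i=v_i+J_{ij}$ for $i\ne j$. A spike raises $\sum_i|v_i|$ by at most a constant, and the total spike rate is at most $\sum_i|v_i|$. On bounded time intervals, the spike count is therefore dominated by a linear birth process. The dynamics do not explode, and all moments are locally bounded in time.

\subsection{Transport potential}
Let $\nu$ be a distribution on $\mathbb R^N$ with a density and a finite third moment. Write $\Hh(\nu)$ for the minimum in Eq.~\ref{eq:HN} with $\bm v\sim\nu$. The vector $\bm y$ lies in the box $\mathcal K=\prod_i[0,f_i(C_i)]$.

Minimizing the cost is equivalent to maximizing $\langle\bm y^T\bm D\bm v\rangle$. We use the Knott--Smith criterion (Ref.~\cite{villani}, Theorem 2.12). For marginals with finite second moments, it states that an optimal coupling satisfies $\bm D\bm y\in\partial\phi_0(\bm v)$ almost surely, for some lower semicontinuous convex $\phi_0$. Fix such a coupling, and put
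\begin{equation}
\zeta(\bm y)=\phi_0^*(\bm D\bm y),\qquad
\phi(\bm z)=\sup_{\bm y\in\mathcal K}\big[\bm y^T\bm D\bm z-\zeta(\bm y)\big],\qquad
\varphi(\bm z)=\sum_id_iF_i(z_i)-\phi(\bm z).
\end{equation}
The function $\phi$ is convex and Lipschitz, with a constant that does not depend on $\nu$. Under the optimal coupling, $\phi(\bm v)=\bm y^T\bm D\bm v-\zeta(\bm y)$ almost surely. Since $\nu$ has a density, $\phi$ is almost surely differentiable at $\bm v$, with gradient $\bm D\bm y$. Thus $\partial_i\varphi(\bm v)=d_i\Delta_i$, where $\Delta_i=f_i(v_i)-y_i$.

For every $\bm z$ and every $\bm y\in\mathcal K$, the cost $\sum_id_i\psi_i(z_i,y_i)$ is at least $\varphi(\bm z)+\sum_id_iF_i^*(y_i)-\zeta(\bm y)$. Equality holds on the optimal coupling. For any other distribution $\nu'$ with a finite second moment, this implies
\begin{equation}\label{eq:support}
\Hh(\nu)-\Hh(\nu')\le\int\varphi\,d\nu-\int\varphi\,d\nu' .
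\end{equation}

\subsection{One neuron at a time}
Let $\bm y_{-j}$ be $\bm y$ without its $j$th entry, and define
\begin{equation}
\chi_j(x)=\sup_{0\le\eta\le f_j(C_j)}\big[\eta x-\zeta(\bm y_{-j},\eta)/d_j\big],\qquad \varphi_j=F_j-\chi_j .
\end{equation}
Almost surely, $\chi_j$ is a finite Lipschitz convex function. It depends only on $\bm y_{-j}$. For every $\bm z$,
\begin{equation}\label{eq:slice}
\phi(\bm z)\ge\sum_{i\ne j}d_iy_iz_i+d_j\chi_j(z_j)\ge\bm y^T\bm D\bm z-\zeta(\bm y).
\end{equation}
At $\bm z=\bm v$ the outer terms agree, so both inequalities are equalities. In particular, $\eta=y_j$ attains the supremum defining $\chi_j(v_j)$, so $y_j$ is a subgradient of $\chi_j$ at $v_j$.

Next take $\bm z=R_j\bm v$ in the first inequality of Eq.~\ref{eq:slice}. Combining it with $F_i(v+x)-F_i(v)\le f_i(v)x+x^2/2$ gives
\begin{equation}
\varphi(R_j\bm v)-\varphi(\bm v)\le\sum_id_i\Delta_iJ_{ij}+\tfrac12d_j\sigma_j^2+d_j\big[\varphi_j(0)-\varphi_j(v_j)\big].
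\end{equation}
By Eq.~\ref{eq:self},
\begin{equation}
E_i+\sum_jJ_{ij}f_j(v_j)=C_i+(\bm J\bm\Delta)_i+\xi_i,\qquad \xi_i=\sum_jJ_{ij}(y_j-r_j).
\end{equation}
Therefore
\begin{equation}\label{eq:gen}
\begin{aligned}
\Ll\varphi(\bm v)\le{}&\sum_id_i\Big\{\Delta_i(C_i-v_i)+f_i(v_i)\big[\varphi_i(0)-\varphi_i(v_i)\big]\Big\}\\
&+\bm\Delta^T\bm D\bm J\bm\Delta+\sum_id_i\Big[\Delta_i\big(\xi_i+\tfrac12\sigma_i^2\big)+\tfrac12\sigma_i^2r_i\Big].
\end{aligned}
\end{equation}

Condition the $i$th term of each sum on $\bm y_{-i}$. By independence, $y_i$ still has distribution $\pi_{C_i}$. The function $\chi_i$ is now fixed, and so is $\xi_i$, because $J_{ii}=0$. Put $b_i=\langle\Delta_i\mid\bm y_{-i}\rangle$. Lemma~\ref{lem:reset} and $\mu\ge1$ bound the expectation of the $i$th brace by
\begin{equation}
-\frac{1-\delta}2\langle\Delta_i^2\rangle-\frac\delta2\langle\psi_i\rangle-\frac12\langle b_i^2\rangle .
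\end{equation}
After summation, the first of these terms absorbs $\langle\bm\Delta^T\bm D\bm J\bm\Delta\rangle$, by Eq.~\ref{eq:half}. The third controls the fluctuations:
\begin{equation}
\big\langle b_i\big(\xi_i+\tfrac12\sigma_i^2\big)-\tfrac12b_i^2\big\rangle\le\tfrac12\big\langle\big(\xi_i+\tfrac12\sigma_i^2\big)^2\big\rangle=\tfrac12\langle\xi_i^2\rangle+\tfrac18\sigma_i^4 .
\end{equation}
Independence and Lemma~\ref{lem:basic}b give $\sum_id_i\langle\xi_i^2\rangle\le\sum_jd_j\sigma_j^2r_j^2$. We conclude that
\begin{equation}\label{eq:static}
\int\Ll\varphi\,d\nu\le-\frac\delta2\Hh(\nu)+\frac12\sum_jd_j\sigma_j^2\Big(r_j+r_j^2+\frac{\sigma_j^2}4\Big).
\end{equation}

For a single neuron with input $C+w(t)$, take $N=1$, $d_1=1$ and $\chi=\phi$. The generator contains the additional term $w\Delta$. Lemma~\ref{lem:reset} and $\langle\Delta^2\rangle\ge\langle\Delta\rangle^2$ give
\begin{equation}\label{eq:static1}
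\int\Ll\varphi\,d\nu\le w\langle\Delta\rangle-\Big(\mu-\frac\delta2\Big)\langle\Delta\rangle^2-\frac\delta2\Hh(\nu),\qquad \langle\Delta\rangle=\int f\,d\nu-\Phi(C).
\end{equation}

\subsection{Time evolution}
The distribution $\nu_t$ of $\bm v(t)$ need not have a density, so we smooth it. Let $\bm Z$ be independent of the dynamics, with a smooth density supported in the unit ball. For $0<\epsilon\le1$, let $\nu_t^\epsilon$ be the distribution of $\bm v(t)+\epsilon\bm Z$. Write $\Gamma_t(\nu)$ for the right side of Eq.~\ref{eq:static} or Eq.~\ref{eq:static1}, as appropriate.

Fix $t>0$ and let $\varphi$ be the potential of $\nu_t^\epsilon$. The function $\varphi^\epsilon(\bm z)=\langle\varphi(\bm z+\epsilon\bm Z)\rangle$ is smooth, and its gradient grows at most linearly. Eq.~\ref{eq:support} and Dynkin's formula give, for $s<t$,
\begin{equation}
\Hh(\nu_t^\epsilon)-\Hh(\nu_s^\epsilon)\le\int_s^t\langle\Ll\varphi^\epsilon(\bm v(t'))\rangle\,dt' .
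\end{equation}
The integrand is continuous in $t'$, because the process is continuous in probability and has locally bounded moments of all orders.

The functions $f_j$ and $\phi$ are Lipschitz, and $|R_j(\bm z+\epsilon\bm Z)-R_j\bm z-\epsilon\bm Z|\le\epsilon$. Hence
\begin{equation}
\big|\Ll\varphi^\epsilon(\bm z)-\langle\Ll\varphi(\bm z+\epsilon\bm Z)\rangle\big|\le c\,\epsilon\,(1+|\bm z|^2).
\end{equation}
The constant $c$ may depend on the network, but not on the potential or on $\epsilon$. On any bounded time interval, we thus have
\begin{equation}
\limsup_{s\uparrow t}\frac{\Hh(\nu_t^\epsilon)-\Hh(\nu_s^\epsilon)}{t-s}\le\Gamma_t(\nu_t^\epsilon)+c'\epsilon .
\end{equation}
Up to a constant, $\Hh(\nu)$ equals $\int\sum_id_iF_i\,d\nu-\max\langle\bm y^T\bm D\bm v\rangle$. The maximum is Lipschitz in $W_1$ because $\bm y$ is bounded. So $\Hh(\nu_t^\epsilon)$ and $\Gamma_t(\nu_t^\epsilon)$ are continuous in $t$, and they converge locally uniformly as $\epsilon\to0$. We may therefore integrate the last inequality and let $\epsilon\to0$, which gives $\partial_t\Hh\le\Gamma_t(\nu_t)$. With Eq.~\ref{eq:static1} this is Theorem~\ref{thm:passive}. With Eq.~\ref{eq:static} and Gr\"onwall's inequality, it gives Theorem~\ref{thm:finite}. \qed

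\section{Convergence in the inhibition-stabilized regime}\label{app:isn}
We prove Theorem~\ref{thm:isn}. Put $\ell=J(1-g)<1$, $\delta=\min\{1,1-\ell\}$ and $\varepsilon=E|h-1|$.

\subsection{Equilibria}
The function $C-\ell\Phi(C)$ vanishes at zero and has slope at least $\delta$, so $C_*$ exists, is unique and is positive. For $C>0$ we have $\Lambda(a)=C(a-1+e^{-a})$, and $\Phi$ is smooth. By Eq.~\ref{eq:hazard},
\begin{equation}
\frac{C\Phi'(C)}{\Phi(C)}=\Phi\int_0^\infty\Lambda S\,da\ge\frac\Phi2\int_0^\infty a\Lambda'S\,da=\frac12 .
\end{equation}
With Eq.~\ref{eq:sandwich}, this gives $1/(2+4\Phi)\le\Phi'\le1$. If $g\ge1$, then $C_*\le E$ and $\Phi(C_*)\le\sqrt E$. This proves (c).

At an equilibrium, the shared recurrent input $x$ solves $x=J\Phi(E+x)-gJ\Phi(hE+x)$. Since $1-\ell\Phi'>0$, the implicit function theorem gives a smooth branch near $h=1$. We write $C_\alpha(h)$ and $r_\alpha(h)$ for its inputs and rates. At $h=1$, $dx/dh=-gJE\Phi'/(1-\ell\Phi')$ and $dr_\ii/dh=\Phi'\,(E+dx/dh)$. This is Eq.~\ref{eq:paradox}.

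\subsection{Approach to a neighborhood of equilibrium}
Suppose that the excitatory input has the form $C+\ell b+gJ\eta(t)$, with $b=r_\ee(t)-\Phi(C)$. Theorem~\ref{thm:passive} and Young's inequality give
\begin{equation}\label{eq:iss}
\partial_t\Hh_C(\nu_t^\ee)\le-\frac\delta2\Hh_C(\nu_t^\ee)-\frac\delta4b^2+\frac{(gJ)^2}{\delta}\eta^2 .
\end{equation}
We first use this with $C=C_*$ and $\eta=r_\ee(t)-r_\ii(t)$. The two inputs differ by a constant of size $\varepsilon$, so Eq.~\ref{eq:w1} gives
\begin{equation}
|\eta(t)|\le W_1(\nu_t^\ee,\nu_t^\ii)\le e^{-t}W_1(\nu_0^\ee,\nu_0^\ii)+\varepsilon .
\end{equation}
If $h=1$, then $\eta$, $\Hh_{C_*}$ and $b$ decay exponentially. By Eq.~\ref{eq:w1}, both distributions converge exponentially to $\rho_{C_*}$.

If $h\neq1$, the same bounds show that both inputs eventually stay within $c_1\varepsilon$ of $C_*$, where $c_1$ depends only on $J$ and $g$. Take $\varepsilon$ so small that $c_1\varepsilon\le C_*/2$. The voltages are bounded at each finite time, and the drift eventually carries all of them into $[0,2C_*]$, which they cannot leave. So every solution has a time $T$ after which both distributions are supported in $[0,2C_*]$ and $W_1(\nu^\ee_t,\nu^\ii_t)\le2\varepsilon$.

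\subsection{Convergence}
Let $m^C_\tau(v)$ be the rate at time $\tau$ of a neuron with constant input $C>0$ that starts at $v\ge0$. Let $p_v^C$ be the density of its first spike time, which is smooth in all of its arguments. Conditioning on that spike,
\begin{equation}
m_\tau^C(v)=p^C_v(\tau)+\int_0^\tau p^C_v(a)\,m^C_{\tau-a}(0)\,da .
\end{equation}
At $v=0$ this is a Volterra equation with a smooth kernel. Hence $m$ is smooth in $(C,\tau,v)$. By Eq.~\ref{eq:w1}, $k_\tau^C=\partial_vm_\tau^C$ satisfies $|k^C_\tau|\le e^{-\tau}$.

Consider a neuron with input $C+w(s)$ whose voltage stays in a bounded part of $[0,\infty)$ after time $T$. Differentiating $\int m^C_{t-s}\,d\nu_s$ in $s$, and using $\int m_\tau^C\,d\rho_C=\Phi(C)$, gives
\begin{equation}\label{eq:duhamel}
r(t)-\Phi(C)=\int m^C_{t-T}\,d(\nu_T-\rho_C)+\int_T^tw(s)\int k^C_{t-s}\,d\nu_s\,ds .
\end{equation}

We now measure deviations from the equilibrium at $h$. Put $b_\alpha=r_\alpha(t)-r_\alpha(h)$, and redefine $\eta=b_\ee-b_\ii$. Both populations have the input deviation $w=\ell b_\ee+gJ\eta$. Subtracting Eq.~\ref{eq:duhamel} for the two populations,
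\begin{equation}\label{eq:eta}
|\eta(t)|\le c_0e^{-(t-T)}+\int_T^t\omega_h(t-s)\,|w(s)|\,ds,\qquad
\omega_h(\tau)=\sup\Big|\int k_\tau^{C_\ee(h)}d\nu-\int k_\tau^{C_\ii(h)}d\nu'\Big| .
\end{equation}
The supremum is over distributions on $[0,2C_*]$ with $W_1(\nu,\nu')\le2\varepsilon$. Here and below, $c_0$ denotes finite constants that may depend on the solution. We have $\omega_h(\tau)\le2e^{-\tau}$. For each $\tau$, uniform continuity of $k$ gives $\omega_h(\tau)\to0$ as $h\to1$. Hence $\|\omega_h\|_{L^1}\to0$.

Let $\|\cdot\|$ be the norm of $L^2(T,t)$. Eq.~\ref{eq:eta} gives $\|\eta\|\le c_0+\|\omega_h\|_{L^1}\|w\|$. Eq.~\ref{eq:iss}, with $C=C_\ee(h)$, gives $\|b_\ee\|\le c_0+(2gJ/\delta)\|\eta\|$. Thus $\|w\|\le c_0+c_2\|\eta\|$, where $c_2=gJ(1+2|\ell|/\delta)$.

For $h$ close to one, $c_2\|\omega_h\|_{L^1}<1$, and this condition does not involve the solution. Then $\|w\|$ is bounded uniformly in $t$, so $w\in L^2(T,\infty)$. Its convolution with a decaying exponential tends to zero. By Eq.~\ref{eq:w1}, $\nu_t^\alpha\to\rho_{C_\alpha(h)}$, which proves (a).

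\subsection{Instability without inhibitory feedback}
Put $\kappa(\tau)=\int k_\tau^{C_*}d\rho_{C_*}$. With the inhibitory rate held fixed, the linearization of Eq.~\ref{eq:duhamel} has a mode $e^{zt}$ when $J\int_0^\infty e^{-z\tau}\kappa(\tau)\,d\tau=1$. Applying Eq.~\ref{eq:duhamel} to the stationary distribution $\rho_{C_*+w}$, and letting $t\to\infty$ and then $w\to0$, shows that $\int_0^\infty\kappa=\Phi'$. The Laplace transform of $\kappa$ tends to zero as $z\to\infty$. If $J\Phi'>1$, there is therefore a real root $z>0$. This completes (b). \qed

\section{Linear response for a distant threshold}\label{app:steep}
We prove Proposition~\ref{prop:steep}. Measuring voltage in units of $\theta$ gives $f=\theta\lfloor v-1\rfloor_+$ and preserves the antisymmetry of $\bm J$. Put $J=J_{\ii\ee}=-J_{\ee\ii}$, and choose the drives so that both equilibrium inputs equal $2$. The voltage then reaches threshold at age $a_0=\ln2$.

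The population rate obeys the renewal identity $1=\int_0^\infty r(t-a)\,S_t(a)\,da$, where $S_t(a)$ is the probability that a neuron reset at $t-a$ has not spiked again by $t$~\cite{gerstner}. An input perturbation $e^{zt}$ changes the voltage at age $s$ by $e^{zt}(1-e^{-(1+z)s})/(1+z)$. Linearizing the identity, the rate responds by $A_\theta(z)e^{zt}$, where
\begin{equation}
A_\theta(z)=\frac{\Phi\int_0^\infty\int_0^aS(a)f'(u(s))\,e^{-z(a-s)}\big(1-e^{-(1+z)s}\big)\,ds\,da}{(1+z)\int_0^\infty e^{-za}S(a)\,da}.
\end{equation}
The linearized network has a mode $e^{zt}$ when $1+J^2A_\theta(z)^2=0$.

Here $S=1$ up to age $a_0$, and $S(a_0+x)=\exp[-\theta(x-1+e^{-x})]$. As $\theta\to\infty$, we have $\Phi\to1/a_0$. The measure $S(a)f'(u(s))\,ds\,da$ on $s<a$ concentrates at $s=a=a_0$, and its mass $\int_0^\infty\theta xS(a_0+x)\,dx$ tends to one. Thus, locally uniformly on $\mathrm{Re}\,z>0$,
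\begin{equation}
A_\theta(z)\to A(z)=\frac{z\,\big(1-e^{-(1+z)a_0}\big)}{a_0(1+z)\,(1-e^{-za_0})}.
\end{equation}
The limit has a simple pole at $z_0=2\pi i/a_0$. Its residue $Q=z_0/[2a_0^2(1+z_0)]$ has a positive imaginary part. For small $J>0$, the equation $A(z)=i/J$ has the root $z=z_0-iJQ+\mathcal O(J^2)$, whose real part is positive. Fix such a $J$. By Hurwitz's theorem, $A_\theta(z)=i/J$ also has a root with positive real part for all large $\theta$. \qed

\begin{thebibliography}{99}
\bibitem{forti} M. Forti and A. Tesi, New conditions for global stability of neural networks with application to linear and quadratic programming problems, IEEE Trans. Circuits Syst. I \textbf{42}, 354 (1995).
\bibitem{ocker} G. K. Ocker, Republished: Dynamics of stochastic integrate-and-fire networks, Phys. Rev. X \textbf{13}, 041047 (2023); arXiv:2202.07751.
\bibitem{demasi} A. De Masi, A. Galves, E. L\"ocherbach, and E. Presutti, Hydrodynamic limit for interacting neurons, J. Stat. Phys. \textbf{158}, 866 (2015).
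\bibitem{fournier} N. Fournier and E. L\"ocherbach, On a toy model of interacting neurons, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{52}, 1844 (2016).
\bibitem{robert} P. Robert and J. Touboul, On the dynamics of random neuronal networks, J. Stat. Phys. \textbf{165}, 545 (2016).
\bibitem{jabinzhou} P.-E. Jabin and D. Zhou, The mean-field limit of sparse networks of integrate and fire neurons, arXiv:2309.04046.
\bibitem{jsz} P.-E. Jabin, V. Schmutz, and D. Zhou, Non-exchangeable networks of integrate-and-fire neurons: spatially-extended mean-field limit of the empirical measure, preprint (2024).
\bibitem{ctv} Q. Cormier, E. Tanr\'e, and R. Veltz, Long time behavior of a mean-field model of interacting neurons, Stoch. Process. Appl. \textbf{130}, 2553 (2020).
\bibitem{cormier} Q. Cormier, A mean-field model of integrate-and-fire neurons: non-linear stability of the stationary solutions, arXiv:2002.08649.
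\bibitem{lm} E. L\"ocherbach and P. Monmarch\'e, Metastability for systems of interacting neurons, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{58}, 343 (2022).
\bibitem{hopf} Q. Cormier, E. Tanr\'e, and R. Veltz, Hopf bifurcation in a mean-field model of spiking neurons, Electron. J. Probab. \textbf{26} (2021).
\bibitem{bhattacharya} D. Bhattacharya, Global contraction and relaxation in inhibitory noisy integrate-and-fire networks, arXiv:2612.15302.
\bibitem{relaxed} Convergence to equilibrium in the nonlinear noisy leaky integrate-and-fire model: relaxed flux integrals, arXiv:2612.25111.
\bibitem{willems} J. C. Willems, Dissipative dynamical systems. Part I: General theory, Arch. Ration. Mech. Anal. \textbf{45}, 321 (1972).
\bibitem{mauroy} A. Mauroy and R. Sepulchre, Global analysis of a continuum model for monotone pulse-coupled oscillators, IEEE Trans. Autom. Control \textbf{58}, 1154 (2013).
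\bibitem{carrillo} J. A. Carrillo, X. Dou, P. Roux, and Z. Zhou, Classical solutions of a mean field system for pulse-coupled oscillators: long time asymptotics versus blowup, preprint (2024).
\bibitem{lei} J. Lei and A. Rinaldo, Consistency of spectral clustering in stochastic block models, Ann. Statist. \textbf{43}, 215 (2015).
\bibitem{tsodyks} M. V. Tsodyks, W. E. Skaggs, T. J. Sejnowski, and B. L. McNaughton, Paradoxical effects of external modulation of inhibitory interneurons, J. Neurosci. \textbf{17}, 4382 (1997).
\bibitem{murphy} B. K. Murphy and K. D. Miller, Balanced amplification: a new mechanism of selective amplification of neural activity patterns, Neuron \textbf{61}, 635 (2009).
\bibitem{moylan} P. J. Moylan and D. J. Hill, Stability criteria for large-scale systems, IEEE Trans. Autom. Control \textbf{23}, 143 (1978).
\bibitem{bgg} F. Bolley, I. Gentil, and A. Guillin, Convergence to equilibrium in Wasserstein distance for Fokker--Planck equations, J. Funct. Anal. \textbf{263}, 2430 (2012).
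\bibitem{basak} A. Basak and S. Mukherjee, Universality of the mean-field for the Potts model, Probab. Theory Relat. Fields \textbf{168}, 557 (2017).
\bibitem{lacker} D. Lacker, S. Mukherjee, and L. C. Yeung, Mean field approximations via log-concavity, Int. Math. Res. Not. (2024).
\bibitem{schmutz} V. Schmutz, J. Brea, and W. Gerstner, Emergent rate-based dynamics in duplicate-free populations of spiking neurons, Phys. Rev. Lett. \textbf{134}, 018401 (2025).
\bibitem{villani} C. Villani, \emph{Topics in Optimal Transportation} (American Mathematical Society, Providence, 2003).
\bibitem{gerstner} W. Gerstner, Population dynamics of spiking neurons: fast transients, asynchronous states, and locking, Neural Comput. \textbf{12}, 43 (2000).
\end{thebibliography}

\end{document}
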